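\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\awae}{\mathsf{awae}}
\DeclareMathOperator{\reg}{\mathsf{reg}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XT}{X_{\mathbb T}}
\newcommand{\XS}{X_{\mathbb S}}
\newcommand{\xA}{x_{\mathbb A}}
\newcommand{\xT}{x_{\mathbb T}}
\newcommand{\xS}{x_{\mathbb S}}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ourparagraph}[1]{\par\smallskip\noindent{\bf #1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
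\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\Large\bf The Price of Universality in the Accuracy-Privacy Trade-Off\\ for Secure Multi-Party Computations}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The inputs of a secure computation can be shielded from its public output by adding bounded noise to that output. The best noise depends on the function, on the attackers' identities, inputs and beliefs, and on the entropy that measures privacy. We determine how much privacy is lost when the noise has to be chosen without any of this knowledge. We construct one distribution, of distortion $D$, that in every scenario comes within $e^{-(4G/\pi)D/\Delta}$ bits of the best additive noise of distortion $\Delta$, up to a factor polynomial in $D/\Delta$. Here $G$ is Catalan's constant. We prove a matching lower bound for every way of randomising the output. Both bounds hold for vector-valued outputs in any fixed dimension. We also compute the exact loss against tailored mechanisms that may read the private inputs, and we characterise the families of noise distributions against which the loss can be zero.
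\end{abstract}

\section{Introduction}

Consider several parties who evaluate a public function $f$ of their private inputs by Secure Multi-Party Computation (SMC). The protocol hides everything except the value of $f$, but that value may already say a great deal about an input. Ah-Fat and Huth \cite{AH19} proposed to open $f(x)+\Phi$ instead, where the \emph{virtual input} $\Phi$ is a secret random integer with $|\Phi|\le\Delta$. They formulated the choice of its distribution as a non-linear optimisation problem, whose objective is a conditional entropy of the targeted inputs.

To write down that problem, the parties must know who attacks whom, what the attackers believe, which input they are likely to supply, and what they wish to learn. To evaluate its objective, they must sum over the input space. The questions left open in \cite{AH19} ask how to lift these requirements, how to serve several entropies at once, and how to treat vector-valued outputs. All of them lead to the following two:
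\begin{itemize}
\item Can one virtual input, fixed in advance, compete with the optimised one in every scenario?
\item If so, how much accuracy and privacy does this universality cost?
\end{itemize}

The difficulty is that optimised noise can exploit the arithmetic of $f$. A well-placed coin flip may hide a secret almost perfectly, while uniform noise of much larger width $D$ still leaks on the order of $1/D$ bits (Example~\ref{ex:coin}). A universal distribution has to reproduce all such cancellations simultaneously. We call its largest entropy deficit, over all scenarios and all competing virtual inputs, its \emph{regret}. Our results are as follows.
\begin{enumerate}
\item Our main result determines the least regret $\rho_d(\Delta,D)$ that is achievable with distortion $D$ against virtual inputs of distortion $\Delta$, for outputs in $\Z^d$ with the Euclidean norm. For $n=D/\Delta\ge2$,
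\[
e^{-\kappa(n+2)}\;\le\;\rho_d(\Delta,D)\;\le\;n^{C}e^{-\kappa n},
\qquad \kappa=\frac{4G}{\pi}=1.1662\ldots,
\]
where $G$ is Catalan's constant and $C$ depends only on $d$. Hence a regret of $2^{-m}$ bits costs a factor $(\ln2/\kappa)\,m+O(\log m)$ in distortion, with $\ln2/\kappa=0.594\ldots$ The upper bound is attained by an additive virtual input given by an explicit integral. The lower bound already holds for the min-entropy of one summand of a three-party sum.

\item When the attackers can shift the output through their own input, the same virtual input has the same guarantee against the worst-case privacy of every approximation in the sense of \cite{AH19}, additive or not.

\item Against mechanisms that may read the private inputs, we find the least regret exactly. For $d=1$ it is $\log(1+\frac{2\Delta}{2D+1})$. This is less than one bit for $D=\Delta$, but it does not decay exponentially.

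\item If unbounded noise is allowed, we show that zero regret against a family of virtual distributions is possible if and only if suitable translates of its members have a summable envelope.
\end{enumerate}

\ourparagraph{Outline of Paper}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} fixes notation. Section~\ref{sec:model} defines regret and gives two tools for bounding it. Section~\ref{sec:extremal} studies the analytic function that governs both of our bounds, and Section~\ref{sec:main} proves the main result. Non-additive competitors are treated in Section~\ref{sec:beyond}, and zero regret in Section~\ref{sec:zero}. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss open questions and conclude.

\section{Related Works}\label{sec:related}

\paragraph{Information flow in SMC}
The model of attackers who choose their inputs is from \cite{AH17}. Virtual inputs and the entropies used here are from \cite{AH19}. In \cite{AH20}, Ah-Fat and Huth give fast algorithms that build bounded-distortion randomisations for a class of sparse functions. These methods are tailored to a given function. Approximations that reveal no more than the exact output were studied by Feigenbaum et al.\ \cite{FIMNSW}, and approximations that reveal one further bit by Halevi et al.\ \cite{HKKN}. Their benchmark is the exact output, whereas ours is an optimally randomised one.

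\paragraph{Channel design}
Khouzani and Malacaria \cite{KM} identify constraints under which one channel is optimal for all leakage measures, and show that this fails in general. Liao et al.\ \cite{LKSC} minimise maximal $\alpha$-leakage under a hard distortion bound. Like maximal leakage \cite{IWK}, that measure takes the worst case over secrets before mechanisms are compared, while regret compares them scenario by scenario. P\"a\"akk\"onen \cite{Pa} finds optimal additive masks for a uniform secret and for a biased bit. His level-set and sumset argument reappears in the proof of our Theorem~\ref{thm:all}.

\paragraph{Differential privacy}
Ghosh, Roughgarden and Sundararajan \cite{GRS} fix the privacy level and find one mechanism for counting queries that maximises the utility of every user. Brenner and Nissim \cite{BN} show the limits of this phenomenon, and Zhang \cite{Zh} studies a price of universality in the local model. We ask the dual question, in which accuracy is fixed and privacy is to be nearly optimal against every attacker.

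\paragraph{Comparison of experiments}
One additive channel is a garbling of another exactly when its noise has the other noise as a convolution factor \cite{Bo,To}. The work closest to our upper bound is by Lou, Bresler and Pananjady \cite{LBP}. They convert Laplace, Erlang and uniform location models into other models, such as the Gaussian one, with exponentially small error. We share their idea of deconvolving with a signed kernel and discarding a small part of it. Our problem differs in that one bounded target must serve all bounded sources, and in that we seek the best exponent. The series used in Section~\ref{sec:zero} adapts an idea of Ruzsa and Sz\'ekely \cite{RS}, also used in \cite{PST}. The constant $e^{2G/\pi}$ is known from Boyd's inequalities for factors of polynomials \cite{Boyd}. To our knowledge, the rate of $\rho_d$ has not been determined before.

\section{Background and Notations}\label{sec:background}

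\ourparagraph{Notations}
We write $\log$ for the binary logarithm and $\ln$ for the natural one. The dimension $d\ge1$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the size of a set, and $z\cdot z'=\sum_jz_jz'_j$ without conjugation. We set
\[
B_r=\{k\in\Z^d:|k|\le r\},\qquad Q_L=\{-L,\dots,L\}^d,
\]
so that $c(1+r)^d\le|B_r|\le C(1+r)^d$. The set of probability distributions on $A$ is $\Omega(A)$, the point mass at $k$ is $\delta_k$, convolution is $*$, and $\langle\mu,\psi\rangle=\sum_k\mu(k)\psi(k)$. The distortion bounds $\Delta$ and $D$ are positive integers, and $n=D/\Delta$. Finally, $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}=\int_0^{\pi/4}\ln\cot t\,dt$ and $\kappa=4G/\pi$.

\ourparagraph{Generalised conditional entropy}
Let $X$ be a secret with finite range $\mathcal X$, and let $\mathcal W$ be a finite set of guesses. A \emph{gain function} is a map $g\colon\mathcal W\times\mathcal X\to[0,1]$ with $\sum_wg(w,x)>0$ for all $x$. It is \emph{unitary} if these sums all equal $1$. For a discrete observation $Y$ and $0<\alpha\ne1$, following \cite{AH19}, we put
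\[
\V_{\alpha,g}(X\mid Y)=\sum_y\Bigl\lVert\Bigl(\sum_xp(x,y)\,g(w,x)\Bigr)_{w}\Bigr\rVert_\alpha,
\qquad
\HH_{\alpha,g}(X\mid Y)=\frac{\alpha}{1-\alpha}\log\V_{\alpha,g}(X\mid Y).
\]
The case $\alpha=\infty$, and the case $\alpha=1$ for unitary $g$, are defined as limits. The former is the $g$-entropy of \cite{ACPS}. The gain function $g(w,x)=\one[w=x]$ gives Arimoto's conditional R\'enyi entropies \cite{Ar}. These include the Shannon entropy and the min-entropy $-\log\sum_y\max_xp(x,y)$.

\section{Regret of a Randomised Computation}\label{sec:model}

\subsection{Model}

As in \cite{AH19}, the parties are split into attackers $\mathbb A$, targets $\mathbb T$ and spectators $\mathbb S$.

\begin{definition}
A \emph{scenario} consists of such a partition, a function $f$ with values in $\Z^d$, an input $\xA$ of the attackers, a finitely supported distribution of the other inputs $X=(\XT,\XS)$, and an entropy $\HH_{\alpha,g}$ for the secret $\XT$. The exact output is $O=f(\xA,X)$.
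\end{definition}

Our upper bounds do not need $\XT$ and $\XS$ to be independent. In our lower bounds they are independent.

\begin{definition}
\begin{enumerate}
\item A \emph{randomiser} is a channel $R(o'\mid o)$ from $\Z^d$ to $\Z^d$. It has \emph{distortion} $D$ if $R(o'\mid o)=0$ whenever $|o'-o|>D$.
\item A \emph{virtual distribution} $\mu\in\Omega(\Z^d)$ is identified with the additive randomiser $R(o'\mid o)=\mu(o'-o)$.
\item In a given scenario, $\awae^R(\xA)=\HH_{\alpha,g}(\XT\mid O')$, where $O'$ is drawn from $R(\cdot\mid O)$.
\end{enumerate}
\end{definition}

Every approximation $h(f(x),\Phi)$ in the sense of \cite{AH19} defines a randomiser, and $\awae^R$ is the attackers' entropy of that paper.

\begin{definition}
The \emph{regret} of a randomiser $R$ against a non-empty family $\cF\subseteq\Omega(\Z^d)$ is
\[
\reg(R,\cF)=\sup_{\textnormal{scenarios}}\ \sup_{\mu\in\cF}\ \bigl(\awae^\mu(\xA)-\awae^R(\xA)\bigr).
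\]
We write $\rho_d(\Delta,D)$ for the infimum of $\reg(R,\Omega(B_\Delta))$ over all randomisers $R$ of distortion $D$.
\end{definition}

The problem $\mathsf{OP}_{\alpha,g}(\Delta)$ of \cite{AH19} maximises an average of $\awae^\mu(\xA)$ over $\xA$, subject to $\mu\in\Omega(B_\Delta)$. A distribution with regret $\varepsilon$ against $\Omega(B_\Delta)$ therefore reaches the optimal value of every instance of that problem up to $\varepsilon$.

\begin{example}\label{ex:coin}
Let $f=2\xT+4\xS$, where $\XT$ is a uniform bit and $\XS$ is independent and uniform on $\{1,\dots,L\}$. For a bounded virtual input $\Phi$, let $p_i$ be the probability that $\Phi\equiv i \pmod 4$. As $L\to\infty$, the probability of guessing $\XT$ from $O+\Phi$ tends to $\max(p_0,p_2)+\max(p_1,p_3)$. This is $\frac12$ for a fair choice of $\Phi=\pm1$, and $\frac12(1+\frac1{2D+1})$ for uniform noise on $\{-D,\dots,D\}$. So uniform noise needs $D$ exponential in $m$ to have regret $2^{-m}$, even for $\Delta=1$.
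\end{example}

\subsection{Comparing Randomisations}

Our first tool is a chain rule in the spirit of conditional maximal leakage \cite{IWK}. If $Y'$ can be produced from $Y$ with little help from the inputs, then it leaks little more than $Y$ does.

\begin{lemma}\label{lem:sim}
Let $(X,Y,Y')$ have distribution $p(x,y)\,T(y'\mid x,y)$. Suppose that $T(y'\mid x,y)\le b_y(y')$ whenever $p(x,y)>0$, and that $\sum_{y'}b_y(y')\le\lambda$ for all $y$. Then, for every entropy $\HH_{\alpha,g}$,
\[
\HH_{\alpha,g}(\XT\mid Y')\ge\HH_{\alpha,g}(\XT\mid Y)-\log\lambda .
\]
\end{lemma}

\begin{proof}
By increasing $b_y$ we may assume that it sums to $\lambda$. Put
\[
v_{y,y'}(w)=\sum_xp(x,y)\,T(y'\mid x,y)\,g(w,\xT),\qquad v_y=\sum_{y'}v_{y,y'},
\]
so that $v_{y,y'}\le b_y(y')\,v_y$. Fix $y$, and ignore the $w$ with $v_y(w)=0$ and the $y'$ with $b_y(y')=0$. The numbers $a(y')=\sum_wv_{y,y'}(w)\,v_y(w)^{\alpha-1}$ sum to $\norm{v_y}_\alpha^\alpha$.

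\ourparagraph{Case $1<\alpha<\infty$}
We have $\norm{v_{y,y'}}_\alpha^\alpha\le b_y(y')^{\alpha-1}a(y')$. By Jensen's inequality,
\[
\sum_{y'}\norm{v_{y,y'}}_\alpha\le\sum_{y'}b_y(y')\Bigl(\frac{a(y')}{b_y(y')}\Bigr)^{1/\alpha}\le\lambda^{1-1/\alpha}\norm{v_y}_\alpha .
\]
Minkowski's inequality then gives
\[
\V_{\alpha,g}(\XT\mid Y')=\sum_{y'}\Bigl\lVert\sum_yv_{y,y'}\Bigr\rVert_\alpha\le\lambda^{1-1/\alpha}\,\V_{\alpha,g}(\XT\mid Y).
\]
The claim follows because $\frac{\alpha}{1-\alpha}<0$.

\ourparagraph{Case $\alpha<1$}
Each inequality of the previous case is reversed, and $\frac\alpha{1-\alpha}>0$.

The cases $\alpha=1$ and $\alpha=\infty$ follow by taking limits.
\end{proof}

For $\lambda=1$ this is the data processing inequality.

Our second tool gives lower bounds. If $R$ has distortion $D$, the distributions $k\mapsto|Q_L|^{-1}\sum_{o\in Q_L}R(o+k\mid o)$ converge along some sequence $L\to\infty$ to a \emph{mean error} $\bar R\in\Omega(B_D)$. We fix such a sequence. Replacing $Q_L$ by its translate by a fixed vector does not change the limit. For a virtual distribution $\upsilon$, bounded or not, the mean error is $\upsilon$ itself.

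\begin{lemma}\label{lem:test}
Let $R$ be additive or of bounded distortion, and let $\mu\in\Omega(\Z^d)$. For every non-zero, finitely supported $\psi\colon\Z^d\to[0,\infty)$,
\[
\reg(R,\{\mu\})\ge\log\frac{\langle\bar R,\psi\rangle}{\max_j\sum_k\mu(k)\,\psi(k+j)} .
\]
\end{lemma}

\begin{proof}
Normalise $\psi$ to have sum $1$ and call the denominator $m$. Consider the min-entropy for $f=\xA+\xT+\xS$ with $\xA=0$. Let $\XT$ be uniform on $Q_L$ and let $-\XS$ be independent with distribution $\psi$.

Under $R$, the guess $\XT=O'$ succeeds with probability $\sum_k\psi(k)\,|Q_L|^{-1}\sum_{x\in Q_L}R(x\mid x-k)$. This tends to $\langle\bar R,\psi\rangle$.

Under $\mu$, the output is $\XT+N$ with $N=\XS+\Phi$, and the largest atom of $N$ has mass $m$. Separating the outputs inside $Q_{L+\ell}$ from the others, we see that the best guess succeeds with probability at most $m\,|Q_{L+\ell}|/|Q_L|+\Pr(N\notin Q_\ell)$. Now let $L\to\infty$ and then $\ell\to\infty$.
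\end{proof}

\section{An Extremal Function}\label{sec:extremal}

The Laplace transform of a distribution on $[-1,1]$ has no zero in the strip $|\Im\zeta|<\pi/2$, but it can vanish at any point of the boundary. The transform of a universal distribution must thus be small on the whole boundary. The best it can do is to behave like $e^{n\Lambda}$, for the following function $\Lambda$.

\begin{definition}
Let $E=\{y>0:\cos y<0\}$. For $\zeta\in\mathbb C$ with $|\Im\zeta|<\pi/2$ and $z\in\mathbb C^d$ with $|\Im z|<\pi/2$, let
\[
\Lambda(\zeta)=\frac2\pi\int_E\ln\Bigl(1+\frac{\zeta^2}{y^2}\Bigr)dy,
\qquad
F(z)=\frac2\pi\int_E\ln\Bigl(1+\frac{z\cdot z}{y^2}\Bigr)dy .
\]
\end{definition}

Since $y>\pi/2$ on $E$, the arguments of the logarithms have positive real part, and both functions are analytic.

\begin{lemma}\label{lem:Lambda}
\begin{enumerate}
\item We have $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''=\frac2\pi\sech$.
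\item For real $a$ and $|b|<\pi/2$,
\begin{equation}\label{eq:re}
\Re\Lambda(a+ib)=|a|-\kappa+\frac2\pi\int_{|b|}^{\pi/2}\artanh\Bigl(\frac{\sin\beta}{\cosh a}\Bigr)d\beta .
\end{equation}
In particular, $\Re\Lambda$ extends continuously to the closed strip. There it is at least $|a|-\kappa$, with equality on the boundary.
\item For $s\ge0$, both $1-\Lambda'(s)$ and $\Lambda(s)-s+\kappa$ lie in $[\frac12e^{-s},2e^{-s}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The endpoints of the intervals of $E$ are $y_j=(j+\frac12)\pi$. We differentiate twice under the integral, use $\partial_\zeta\frac{\zeta}{y^2+\zeta^2}=-\partial_y\frac{y}{y^2+\zeta^2}$, and recognise the partial fraction expansion of $\sech$:
\[
\Lambda''(\zeta)=\frac4\pi\sum_{j\ge0}\frac{(-1)^jy_j}{y_j^2+\zeta^2}=\frac2\pi\sech\zeta .
\]
This gives item 1. Integrating first along the imaginary axis and then horizontally, we get
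\[
\Lambda'(a+ib)=\frac2\pi\arctan\Bigl(\frac{\sinh a}{\cos b}\Bigr)+\frac{2i}\pi\artanh\Bigl(\frac{\sin b}{\cosh a}\Bigr).
\]
Since $\artanh(\sin\beta)=\ln\cot(\frac\pi4-\frac\beta2)$, we have $\Lambda(ib)\to-\frac2\pi\cdot2G=-\kappa$ as $|b|\to\pi/2$. In the same limit $\Re\Lambda'(a+ib)$ tends boundedly to the sign of $a$, so $\Re\Lambda(a+ib)\to|a|-\kappa$. Together with $\partial_b\Re\Lambda=-\Im\Lambda'$, this yields \eqref{eq:re}.

Finally, $1-\Lambda'(s)=\frac2\pi\int_s^\infty\sech$. By \eqref{eq:re}, $\Lambda(s)-s+\kappa$ tends to $0$ as $s\to\infty$, so it equals $\int_s^\infty(1-\Lambda')$. Item 3 follows from $e^{-s}\le\sech s\le2e^{-s}$.
\end{proof}

We also need estimates for $F$ that are uniform in the real part of its argument. Given a unit vector $\nu\in\R^d$, we write $t\in\R^d$ as $t=t_1\nu+t'$ with $t'\perp\nu$. For $d=1$ we have $t'=0$. For $s\ge0$, put
\[
\Psi_s(t)=F(s\nu+it)-\Lambda(s)-i\Lambda'(s)\,t_1,
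\qquad
q_s(t)=e^{-s}|t|^2+\frac{|t'|^2}{1+s}.
\]

\begin{lemma}\label{lem:F}
For all $s\ge0$ and $|t|<\pi/2$:
\begin{enumerate}
\item $\Re F(s\nu+it)\le\Re\Lambda(s+i|t|)-c\,s^2|t'|^2/(1+s)^3$.
\item $\Re\Psi_s(t)\le-c\,q_s(t)$.
\item If $|t|\le\frac12$, then $|\Psi_s(t)|\le C\,q_s(t)$ and $|\Im\Psi_s(t)|\le C\,|t|\,q_s(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ourparagraph{Item 1}
Let $z=s\nu+it$ and $\zeta=s+i|t|$. Then $|y^2+z\cdot z|^2=|y^2+\zeta^2|^2-4s^2|t'|^2$, and therefore
\[
\ln|y^2+z\cdot z|\le\ln|y^2+\zeta^2|-\frac{2s^2|t'|^2}{(y^2+s^2+\pi^2/4)^2}.
\]
Integrate over $E$, and note that $E\cap[0,5(1+s)]$ has measure at least $c(1+s)$.

\ourparagraph{Item 2}
By \eqref{eq:re} and $\artanh x\ge x$, we have $\Re\Lambda(s+i|t|)\le\Lambda(s)-ce^{-s}|t|^2$. Combine this with item 1. For $s\le1$ the term $e^{-s}|t|^2$ alone is at least $c\,q_s(t)$. For $s\ge1$ we have $s^2/(1+s)^3\ge1/(4(1+s))$.

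\ourparagraph{Item 3}
Let $t\neq0$, $\omega=t/|t|$ and $\varphi(\lambda)=F(s\nu+\lambda\omega)$ for complex $|\lambda|\le1$. Write $z=s\nu+\lambda\omega$ and let $\zeta=a+ib$ satisfy $\zeta^2=z\cdot z$. Then
\[
a^2-b^2=|\Re z|^2-|\Im z|^2,\qquad a^2+b^2\le|\Re z|^2+|\Im z|^2 .
\]
Hence $|b|\le|\Im z|\le1$ and $|a|\ge|\Re z|-1\ge s-2$. Since $\varphi(\lambda)=\Lambda(\zeta)$ and $\zeta^2=(\lambda+s\omega_1)^2+s^2|\omega'|^2$, the chain rule gives
\[
\varphi''(\lambda)=\Lambda''(\zeta)+s^2|\omega'|^2\,\frac{\Lambda'(\zeta)-\zeta\Lambda''(\zeta)}{\zeta^3}.
\]
On the strip $|b|\le1$, the function $\Lambda'$ is bounded and $|\Lambda''|\le Ce^{-|a|}$. The fraction has a removable singularity at $0$, so its modulus is at most $C(1+|a|)^{-3}$. Thus $|\varphi''|\le Cq_s(\omega)$ for $|\lambda|\le1$. Cauchy's estimate gives $|\varphi'''|\le Cq_s(\omega)$ for $|\lambda|\le\frac12$. Now $\Psi_s(t)=\varphi(i|t|)-\varphi(0)-i|t|\varphi'(0)$ and $\varphi''(0)$ is real, so Taylor's theorem gives both bounds.
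\end{proof}

\section{Optimal Universal Virtual Inputs}\label{sec:main}

\subsection{A Lower Bound for All Randomisers}

We first show that every randomiser is beaten, in some scenario, by a single biased coin.

\begin{theorem}\label{thm:lower}
Every randomiser $R$ of distortion $D$ satisfies
\[
\reg(R,\Omega(B_\Delta))\ge\log\bigl(1+e^{-\kappa(n+2)}\bigr)\ge e^{-\kappa(n+2)} .
\]
\end{theorem}

\begin{proof}
Let $k_1$ denote the first coordinate of $k$, and let $P(\zeta)=\sum_k\bar R(k)\,e^{\zeta k_1/\Delta}$. Then $P(0)=1$ and $|P(a+ib)|\le e^{n|a|}$. By Lemma~\ref{lem:Lambda}, the modulus of $Pe^{-(n+2)\Lambda}$ is continuous on the closed strip $|b|\le\pi/2$, tends to $0$ as $|a|\to\infty$, and equals $1$ at the origin. The maximum principle yields a point $\zeta=a\pm i\pi/2$ with
\begin{equation}\label{eq:boundary}
|P(\zeta)|\ge e^{(n+2)(|a|-\kappa)} .
\end{equation}

Let $\mu$ give mass $e^{a}/(2\cosh a)$ to $(-\Delta,0,\dots,0)$ and mass $e^{-a}/(2\cosh a)$ to $(\Delta,0,\dots,0)$. Then $\sum_k\mu(k)e^{\zeta k_1/\Delta}=0$. Choose $\xi\in\mathbb C$ with $|\xi|=1$ and $\xi P(\zeta)=|P(\zeta)|$, and put
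\[
\chi(k)=1+e^{-(n+2)|a|}\Re\bigl(\xi e^{\zeta k_1/\Delta}\bigr),\qquad\psi=\chi\cdot\one_{B_D}.
\]
We have $0\le\chi(k)\le2$ whenever $|k_1|\le D+2\Delta$, and $\sum_k\mu(k)\chi(k+j)=1$ for all $j$.

We claim that $\sum_k\mu(k)\psi(k+j)\le1$ for all $j$. If neither of the two points $k+j$ is in $B_D$, the sum is $0$. Otherwise both have first coordinate at most $D+2\Delta$ in absolute value, so $\psi\le\chi$ at both points.

On the other hand, \eqref{eq:boundary} gives $\langle\bar R,\psi\rangle=1+e^{-(n+2)|a|}|P(\zeta)|\ge1+e^{-\kappa(n+2)}$. Lemma~\ref{lem:test} proves the first inequality. The second holds because $\log(1+x)\ge x$ on $[0,1]$.
\end{proof}

\subsection{A Matching Virtual Distribution}

Let $n>1$ and $\theta=\arccos(1/n)$. For $\mu\in\Omega(B_\Delta)$, let $M(z)=\sum_k\mu(k)e^{z\cdot k/\Delta}$. For a unit vector $\nu$, real $s$ and $|t|<\pi/2$, the value $M(s\nu+it)$ is a positive combination, of total weight $M(s\nu)$, of numbers $e^{i\beta}$ with $|\beta|\le|t|$. Hence
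\begin{equation}\label{eq:M}
|\arg M(s\nu+it)|\le|t|,\qquad M(s\nu)\cos|t|\le|M(s\nu+it)|\le M(s\nu).
\end{equation}
Moreover, for all real $s$ and $\sigma$,
\begin{equation}\label{eq:M2}
M(\sigma\nu)\ge e^{-|s-\sigma|}M(s\nu).
\end{equation}
For $x\in\R^d$ we may therefore define
\[
u(x)=\int_{|t|\le\theta}e^{nF(it)-it\cdot x}\,dt,
\qquad
r_\mu(x)=\int_{|t|\le\theta}\frac{e^{nF(it)-it\cdot x}}{M(it)}\,dt .
\]
Both are real, because $t\mapsto-t$ conjugates the integrands. The function $u=r_{\delta_0}$ does not depend on $\mu$, and
\begin{equation}\label{eq:conv}
\sum_k\mu(k)\,r_\mu(x-k/\Delta)=u(x).
\end{equation}
So $u$ is divisible by every $\mu$, with a signed quotient $r_\mu$. The next lemma is the heart of the construction. It says that this quotient is positive until it has become as small as Theorem~\ref{thm:lower} allows, up to a polynomial factor.

\begin{lemma}\label{lem:pos}
There are constants $v_0\ge2$ and $C_0$, depending only on $d$, with the following property. For every $n\ge v_0$ there is $x_0\in[0,n-1]$ such that, for all $\mu\in\Omega(B_\Delta)$,
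\[
r_\mu(x)>0\ \text{ if }|x|\le x_0,
\qquad\qquad
|r_\mu(x)|\le\eta\coloneqq n^{C_0}e^{-\kappa n}\ \text{ if }|x|>x_0 .
\]
\end{lemma}

\begin{proof}
We will take $v_0$ large. The constants $c,C$ below do not depend on it. Put $s_0=\ln(n/v_0)$ and $x_0=n\Lambda'(s_0)$. By Lemma~\ref{lem:Lambda}, $n-x_0\ge v_0/2\ge1$. Write $x=|x|\nu$ with $|\nu|=1$.

Suppose first that $|x|\le x_0$. Let $s\in[0,s_0]$ solve $n\Lambda'(s)=|x|$, and put
\[
v=ne^{-s}\ge v_0,\qquad A=\frac{e^{n\Lambda(s)-s|x|}}{M(s\nu)},\qquad J=\operatorname{vol}\{t\in\R^d:nq_s(t)\le1\}.
\]
By Lemma~\ref{lem:Lambda},
\begin{equation}\label{eq:v}
n-|x|\in[v/2,\,2v],\qquad n\Lambda(s)-s|x|+\kappa n-s(n-|x|)\in[v/2,\,2v].
\end{equation}
Since $v\le n/(1+s)$, the volume $J$ is within constant factors of $v^{-1/2}((1+s)/n)^{(d-1)/2}$.

\ourparagraph{Moving the contour}
The function $I(z)=e^{nF(z)-z\cdot x}/M(z)$ is analytic for $|\Im z|<\pi/2$. On the ball $|t|\le\theta$ let
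\[
\sigma(t)=\min\{s,\ \ln(n\cos|t|)\}.
\]
This function is non-negative and Lipschitz, and it vanishes for $|t|=\theta$. Cauchy's theorem, applied on each chord of the ball parallel to $\nu$, gives
\begin{equation}\label{eq:contour}
r_\mu(x)=\int_{|t|\le\theta}I\bigl(\sigma(t)\nu+it\bigr)\,\bigl(1-i\,\partial_{t_1}\sigma(t)\bigr)\,dt .
\end{equation}
We split the ball into the inner ball $\cos|t|\ge1/v$, on which $\sigma=s$, and the remaining shell.

\ourparagraph{The inner ball}
Here the integrand is $A\,e^{n\Psi_s(t)}M(s\nu)/M(s\nu+it)$. Consider the core $\{nq_s\le v^{1/4}\}$. On it $|t|\le v^{-3/8}$, so for large $v_0$ it lies in the inner ball and item 3 of Lemma~\ref{lem:F} applies. By that item and \eqref{eq:M}, the integrand on the core has an argument of size at most $Cv^{-1/8}\le1$. Its modulus is at least $cA$ where $nq_s\le1$. So the core contributes at least $cAJ$ to the real part of \eqref{eq:contour}.

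By item 2 and \eqref{eq:M}, the modulus of the integrand is at most $2Ae^{-cnq_s}$ on the core, which integrates to at most $CAJ$. On the rest of the inner ball it is at most $vAe^{-cnq_s}$, which integrates to at most
\begin{equation}\label{eq:err1}
C\,v\,e^{-cv^{1/4}}AJ .
\end{equation}

\ourparagraph{The shell}
For $t$ in the shell, write $\sigma=\sigma(t)$, $j=s-\sigma\ge0$ and
\[
W=\frac1{\cos|t|}=ne^{-\sigma}=ve^{j}.
\]
As $|\nabla\sigma|=\tan|t|$, we have $|1-i\,\partial_{t_1}\sigma|\le W$. By \eqref{eq:M} and \eqref{eq:M2}, $|M(\sigma\nu+it)|\ge M(s\nu)e^{-j}/W\ge M(s\nu)/W^2$. With \eqref{eq:v}, the modulus of the integrand is therefore at most
\[
A\,W^3e^{-(j+1)v/2}\,S,\qquad\text{where }S=\exp\bigl(n(\Re F(\sigma\nu+it)-\sigma+\kappa)\bigr).
\]
We bound $S$ by item 1 of Lemma~\ref{lem:F} and by \eqref{eq:re} at the point $\sigma+i|t|$. The integral in \eqref{eq:re} runs over an interval of length $\frac\pi2-|t|\le\frac\pi2e^\sigma/n$.
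\begin{itemize}
\item If $\sigma\ge1$, its integrand is at most $Ce^{-\sigma}$. Hence $S\le Ce^{-cn|t'|^2/(1+s)}$.
\item If $\sigma<1$, its integrand is at most $\ln\frac{2}{\pi/2-\beta}$, so the integral is at most $C(\ln n)/n$ and $S\le n^C$. Here $n\le eW$, so after enlarging $C$ we get $S\le CW^Cn^{-d}$.
\end{itemize}
In both cases the modulus of the integrand is at most
\[
C\,A\,W^{C}e^{-(j+1)v/2}\bigl(e^{-cn|t'|^2/(1+s)}+n^{-d}\bigr).
\]
For $v_0\ge2C$ we have $W^Ce^{-jv/2}\le v^C$. The last factor integrates over the ball to at most $C((1+s)/n)^{(d-1)/2}\le Cv^{1/2}J$. So the modulus integrates over the shell to at most
\begin{equation}\label{eq:err2}
C\,v^{C}e^{-v/2}AJ .
\end{equation}

We now fix $v_0$ so large that, for all $v\ge v_0$, the sum of \eqref{eq:err1} and \eqref{eq:err2} is smaller than the contribution $cAJ$ of the core. Then $r_\mu(x)>0$. We have also shown that the modulus of the integrand in \eqref{eq:contour} has integral at most $CAJ\le CA$.

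\ourparagraph{The case $|x|>x_0$}
Formula \eqref{eq:contour} holds for any $s\geq0$, and we use it with $s=s_0$. The modulus of the integrand depends on $|x|$ only through the factor $e^{-\sigma(t)|x|}$, so it is at most its value for $|x|=x_0$. Hence $|r_\mu(x)|\le CA$, with $A$ evaluated at $s_0$ and $x_0$. By \eqref{eq:M2}, $M(s_0\nu)\ge e^{-s_0}$. Using \eqref{eq:v} and $e^{s_0}\le n$, we obtain
\[
|r_\mu(x)|\le C\,e^{2v_0}\,n^{2v_0+1}e^{-\kappa n}.
\]
As $n\ge2$, this is at most $n^{C_0}e^{-\kappa n}$ for a suitable $C_0$.
\end{proof}

\begin{definition}\label{def:upsilon}
For $n\ge v_0$, the \emph{universal virtual distribution} $\upsilon\in\Omega(B_D)$ is given by
\[
\upsilon(k)=\frac{u(k/\Delta)+\eta}{Z}\qquad(k\in B_D),
\]
where $Z$ is the normalising constant.
\end{definition}

The numerator is non-negative by Lemma~\ref{lem:pos} for $\mu=\delta_0$. The distribution $\upsilon$ depends only on $d$, $\Delta$ and $D$. Up to a very small error, it contains every virtual input of distortion $\Delta$ as an independent summand:

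\begin{theorem}\label{thm:upper}
Let $n\ge v_0$. There is $\varepsilon\le n^Ce^{-\kappa n}$ such that every $\mu\in\Omega(B_\Delta)$ admits a decomposition
\begin{equation}\label{eq:decomp}
\upsilon=\mu*r+\gamma,\qquad r\ge0,\qquad0\le\gamma\le\frac{\varepsilon}{|B_{D+\Delta}|}\,\one_{B_D}.
\end{equation}
Moreover, $\reg(\upsilon,\Omega(B_\Delta))\le\log(1+\varepsilon)$.
\end{theorem}

\begin{proof}
Let $r(k)=r_\mu(k/\Delta)/Z$ for $|k|\le x_0\Delta$, and $r(k)=0$ otherwise. Then $r\ge0$ by Lemma~\ref{lem:pos}, and $\mu*r$ is supported in $B_D$ because $x_0\le n-1$. By \eqref{eq:conv} and Lemma~\ref{lem:pos},
\[
|u(k/\Delta)-Z\,(\mu*r)(k)|\le\eta\qquad\text{for all }k .
\]
So $\gamma=\upsilon-\mu*r$ satisfies $0\le\gamma\le(2\eta/Z)\one_{B_D}$, and we put $\varepsilon=2\eta\,|B_{D+\Delta}|/Z$.

To bound $Z$, note that $F(it)=\Psi_0(t)$ is real, and that it is at least $-C|t|^2$ for $|t|\le\frac12$. For $|x|\le\frac12$ this gives
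\[
u(x)\ge\cos(\pi/4)\int_{|t|\le\theta}e^{nF(it)}dt\ge c\,n^{-d/2}.
\]
Thus $Z\ge c\,n^{-d/2}|B_{\Delta/2}|\ge c\,n^{-d/2}\Delta^d$. It follows that $\varepsilon\le Cn^{3d/2}\eta$, which has the required form.

Now fix a scenario and let $Y=O+\Phi$, where $\Phi$ has distribution $\mu$. Draw $Y'$ from
\[
T(y'\mid x,y)=r(y'-y)+\gamma\bigl(y'-f(\xA,x)\bigr).
\]
By \eqref{eq:decomp}, this is a probability distribution in $y'$, and given $X$ the error $Y'-O$ has distribution $\upsilon$. Whenever $p(x,y)>0$ we have $|y-f(\xA,x)|\le\Delta$, and so
\[
T(y'\mid x,y)\le r(y'-y)+\frac{\varepsilon}{|B_{D+\Delta}|}\,\one_{B_{D+\Delta}}(y'-y).
\]
The right side does not depend on $x$, and its sum over $y'$ is at most $1+\varepsilon$. Lemma~\ref{lem:sim} completes the proof.
\end{proof}

Together, the two theorems give our main result.

\begin{corollary}\label{cor:main}
For all positive integers $\Delta$ and $D$ with $n=D/\Delta\ge2$,
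\[
e^{-\kappa(n+2)}\le\rho_d(\Delta,D)\le n^Ce^{-\kappa n}.
\]
\end{corollary}

\begin{proof}
Theorems~\ref{thm:lower} and~\ref{thm:upper} leave only the upper bound for $2\le n<v_0$. There we use uniform noise on $B_D$. Lemma~\ref{lem:sim} with $b_y=\one_{y+B_{D+\Delta}}/|B_D|$ bounds its regret by a constant, and it suffices to enlarge $C$.
\end{proof}

The guarantee also extends to repeated use.

\begin{corollary}
Let $n\ge v_0$, and let $m$ fixed functions of the same inputs be opened with independent virtual inputs drawn from $\upsilon$. The entropy of the targets is then at most $m\log(1+\varepsilon)$ below its value for any independent virtual inputs of distortion $\Delta$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:sim} to the product of the $m$ kernels $T$ from the proof of Theorem~\ref{thm:upper}.
\end{proof}

\section{Beyond Additive Approximations}\label{sec:beyond}

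\subsection{Deceitful Attackers}

The competitors so far were additive, as in the optimisation problem of \cite{AH19}. We now show, by the usual averaging over translations, that this is no restriction when the attackers can shift the output. This is the case in the computation of a sum.

\begin{theorem}\label{thm:deceit}
Let $f=\xA+f_0(\xT,\xS)$, where the attackers may choose any $\xA\in\Z^d$. Fix the distribution of $X$ and the entropy. Let $\upsilon$ and $\varepsilon$ be as in Theorem~\ref{thm:upper}. Then every randomiser $R$ of distortion $\Delta$ satisfies
\[
\inf_{\xA}\awae^\upsilon(\xA)\ge\inf_{\xA}\awae^R(\xA)-\log(1+\varepsilon).
\]
\end{theorem}

\begin{proof}
Let the attackers' input $N$ be uniform on $Q_L$ and independent of $X$, and let $Y$ be the output of $R$. The vulnerability given $(N,Y)$ is the average of the vulnerabilities for the individual values of $N$. For $\alpha=1$ the same is true of the entropy. With data processing, this gives
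\[
\inf_{\xA}\awae^R(\xA)\le\HH_{\alpha,g}(\XT\mid N,Y)\le\HH_{\alpha,g}(\XT\mid Y-N).
\]
Given $X$, the distribution of $Y-N-f_0(X)$ tends to $\bar R\in\Omega(B_\Delta)$ along the sequence that defines $\bar R$. Since $Y-N$ ranges over a fixed finite set, the right side tends to $\awae^{\bar R}(0)$. By Theorem~\ref{thm:upper}, this is at most $\awae^\upsilon(0)+\log(1+\varepsilon)$. Finally, $\awae^\upsilon(\xA)$ does not depend on $\xA$.
\end{proof}

\subsection{Arbitrary Mechanisms}

A \emph{mechanism} of distortion $\Delta$ is any channel from the inputs to $\Z^d$ whose output is always within $\Delta$ of the value of $f$. Let $\rho^*_d(\Delta,D)$ be defined like $\rho_d(\Delta,D)$, but with all such mechanisms as competitors.

\begin{theorem}\label{thm:all}
We have $\rho^*_d(\Delta,D)=\log\tau$, where
\[
\tau=\min_{\emptyset\ne A\subseteq B_D}\frac{|A+B_\Delta|}{|A|}\ \ge\ 1+\frac{2\Delta}{2D+1}.
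\]
Uniform noise on a minimising set $A$ attains this regret. For $d=1$, equality holds and $A=B_D$ is minimising.
\end{theorem}

\begin{proof}
Let $Y$ be the output of a competitor, and let $Y'$ be drawn uniformly from $O+A$, independently of $Y$ given $X$. Lemma~\ref{lem:sim} applies with $b_y=\one_{y+A+B_\Delta}/|A|$. So the regret is at most $\log\tau$.

Conversely, let $R$ have distortion $D$. Take $f=\xT$ with $\XT$ uniform on $j+B_\Delta$, and use the min-entropy. The competitor may always output $j$, so the regret of $R$ is at least $\log m(j)$, where $m(j)=\sum_y\max_{o\in j+B_\Delta}R(y\mid o)$. For fixed $y$ and $h>0$, the set $\{o:R(y\mid o)>h\}$ lies in $y+B_D$. Therefore
\[
\sum_j\max_{o\in j+B_\Delta}R(y\mid o)=\int_0^\infty\bigl|\{o:R(y\mid o)>h\}+B_\Delta\bigr|\,dh\ge\tau\sum_oR(y\mid o).
\]
Summing over $y\in Q_{L+D}$ gives $\sum_{j\in Q_{L+2D+\Delta}}m(j)\ge\tau\,|Q_L|$. Letting $L\to\infty$ shows that $\sup_jm(j)\ge\tau$.

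Lastly, a line parallel to the first axis that meets $A$ contains at most $2D+1$ points of $A$, and at least $2\Delta$ further points of $A+B_\Delta$. This gives the lower bound on $\tau$, which $B_D$ attains when $d=1$.
\end{proof}

\section{Virtual Inputs Without Regret}\label{sec:zero}

By Theorem~\ref{thm:lower}, no bounded virtual input has zero regret against $\Omega(B_\Delta)$. We now drop the bound, and ask which families admit a virtual input that is at least as private as each of their members in every scenario. The equivalence of the first two conditions below is a form of Boll's theorem \cite{Bo}.

\begin{theorem}\label{thm:zero}
For a non-empty family $\cF\subseteq\Omega(\Z^d)$, the following are equivalent.
\begin{enumerate}
\item Some $\upsilon\in\Omega(\Z^d)$ has $\reg(\upsilon,\cF)=0$.
\item Some $\upsilon\in\Omega(\Z^d)$ can be written, for every $\mu\in\cF$, as $\mu*r$ with $r\in\Omega(\Z^d)$.
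\item There are $k_\mu\in\Z^d$ such that the envelope $w(k)=\sup_{\mu\in\cF}\mu(k-k_\mu)$ is summable.
\end{enumerate}
\end{theorem}

\begin{proof}
Data processing shows that 2 implies 1.

\ourparagraph{1 implies 2}
Fix $\mu\in\cF$. Let $\mathcal K$ be the set of functions $h$ on $\Z^d$ with $0\le h\le\mu*r$ for some $r\ge0$ of mass at most $1$. This set is convex. It is compact for pointwise convergence, because $r\mapsto\mu*r$ is continuous by dominated convergence. If $\upsilon\notin\mathcal K$, the Hahn--Banach theorem gives a finitely supported $\psi$ whose positive part $\psi^+$ satisfies
\[
\langle\upsilon,\psi^+\rangle\ge\langle\upsilon,\psi\rangle>\max_{h\in\mathcal K}\langle h,\psi\rangle=\max_j\sum_k\mu(k)\psi^+(k+j).
\]
By Lemma~\ref{lem:test} the regret would then be positive. So $\upsilon\le\mu*r$ for some such $r$, and comparing masses gives equality.

\ourparagraph{2 implies 3}
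If $\upsilon=\mu*r$, then $\max r\ge\max\upsilon$. Let $k_\mu$ maximise $r$. Then $\mu(k-k_\mu)\le\upsilon(k)/\max\upsilon$ for all $k$.

\ourparagraph{3 implies 2}
Translating members of $\cF$ does not affect condition 2, so we may assume that $\mu\le w$ for all $\mu\in\cF$. Choose real Schwartz functions $P$ and $K$ on $\R^d$ such that $P\ge0$ is non-zero, the Fourier transform of $P$ is supported in the unit ball, and that of $K$ equals $1$ there. Write $P_\lambda(x)=\lambda^{-d}P(x/\lambda)$, define $K_\lambda$ likewise, and let
\[
S(x)=\sum_kw(k)\,|K_\lambda(x)-K_\lambda(x-k)|.
\]
Then $\norm S_1=\sum_kw(k)\norm{K-K(\cdot-k/\lambda)}_1$ tends to $0$ as $\lambda\to\infty$, by dominated convergence. Fix $\lambda$ with $\norm S_1\le\frac14$, and put
\[
U=P_\lambda*\sum_{j\ge0}(2S)^{*j}.
\]
This function is non-zero, non-negative, bounded, continuous and integrable, and $S*U\le U/2$.

For $\mu\in\cF$, let $N=K_\lambda-\mu*K_\lambda$. Then $|N|\le S$, so $|N^{*j}*U|\le2^{-j}U$. Hence $r=\sum_{j\ge0}N^{*j}*U$ is continuous and $0\le r\le2U$. Its Fourier transform is supported in the ball of radius $1/\lambda$, so $K_\lambda*r=r$. Therefore
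\[
\mu*r=r-N*r=U\quad\text{everywhere.}
\]
Since $0<\int U<\infty$, there is an $x$ with $0<\sum_kU(x+k)<\infty$. Restricting $U$ and $r$ to $x+\Z^d$ and normalising gives condition 2.
\end{proof}

This settles the case in which accuracy is measured by a moment of the error.

\begin{corollary}
Let $p,b>0$. Zero regret against the family of all $\mu$ with $\sum_k|k|^p\mu(k)\le b$ is attained by some virtual distribution if and only if $p>d$.
\end{corollary}

\begin{proof}
Every member satisfies $\mu(k)\le b|k|^{-p}$ for $k\ne0$, and this is summable if $p>d$. Conversely, for large $|k|$ the family contains $(1-b|k|^{-p})\delta_0+b|k|^{-p}\delta_k$, with mass at least $\frac12$ at $0$. Given a summable envelope $w$, this atom must be translated into the finite set $H=\{w\ge\frac12\}$. So $\sum_{h\in H}w(h+k)\ge b|k|^{-p}$ for all large $|k|$, which forces $p>d$.
\end{proof}

For scalar outputs, zero regret is thus possible against a mean-square error budget, and impossible against a mean absolute error budget.

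\section{Discussion and Future Works}\label{sec:discussion}

The distribution of Definition~\ref{def:upsilon} can be fixed before the function or the participants are known. Its description does not grow with the input space, and its guarantee holds for each input of the attackers separately. Attackers who adapt their input to it therefore cannot invalidate that guarantee. The guarantee is relative, however. If no noise of distortion $\Delta$ protects a target, then it promises nothing for that target.

The decomposition \eqref{eq:decomp} does not refer to entropies. It says that the universal release can be simulated from any additive release of distortion $\Delta$, up to statistical distance $\varepsilon$. It thus applies to other notions of privacy that are preserved by post-processing and tolerate a small statistical error. The exponent is optimal in this form too, since the test function in the proof of Theorem~\ref{thm:lower} takes values in $[0,2]$.

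We have not optimised or evaluated the constants $v_0$ and $C_0$, so Theorem~\ref{thm:upper} should be read as an asymptotic statement. For small ratios $D/\Delta$, the explicit guarantee is that of Theorem~\ref{thm:all}. We do not know whether the polynomial factor in Corollary~\ref{cor:main} is necessary. Also open are the regime in which $d$ grows with $D/\Delta$, the exponent for norms other than the Euclidean one, and the design of efficient protocols for sampling $\upsilon$ securely.

\section{Conclusion}\label{sec:conclusion}

Optimal virtual inputs depend on information that the participants of a secure computation rarely have. We have determined the cost of doing without it. A single virtual input of distortion $D$ matches every virtual input of distortion $\Delta$, for all functions, beliefs, coalitions and entropies, up to a loss that decays with exponent $4G/\pi$ in $D/\Delta$. No randomisation of the output has a better exponent. We have also found the exact loss against arbitrary mechanisms, and the exact condition under which an additive virtual input can avoid any loss.

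\end{document}
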